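# Minimax designs for the mean of the squared functions of a weak signal in a nonparametric regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of the squared functions, $Q=\int f^2$, is the numerator of the signal to noise ratio (SNR). We ask how well a small $Q\le\rho$ can be estimated from $n$ observations when the design points may be chosen and replicated. The function is Hölder of known order $s>0$ on $[0,1]^d$, or merely bounded ($s=0$). The errors are i.i.d. with an unknown law, a bounded fourth moment and a variance bounded away from zero. Put $\Lambda_n=\log(n^{-2s/(2s+d)}/\rho)$, and suppose that $\Lambda_n/\log\log n\to\infty$ and $n\rho/\Lambda_n^2\to\infty$. In units of the error variance, the minimax mean squared error is asymptotic to $\sqrt{2/(\pi e)}\,\rho\Lambda_n/n$ over sequential designs, and to $\rho\Lambda_n^2/n$ over designs drawn at random in advance. The thresholds for estimating $Q$ with error $o(\rho)$ are $(\log n)/n$ and $(\log n)^2/n$, respectively, for every $s$ and $d$. Deterministic designs require $\rho\gg n^{-4s/(4s+d)}$. The sequential constant comes from a sharp inequality for Brownian stopping times.

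*Keywords:* Clustered design, difference-based estimator, minimax risk, sequential design, SNR, square-root boundary.

## 1. Introduction

Suppose that we observe

$$Y_i=f(x_i)+W_i,\qquad i=1,\dots,n,\tag{1.1}$$

where $x_i\in[0,1]^d$ and the errors are i.i.d. with mean zero and variance $\sigma^2$. The SNR is $Q/\sigma^2$, with $Q=\int f^2$.

Park (2009) estimated the signal power on an equally spaced design by subtracting a difference-based variance estimator (Rice, 1984; Tong and Wang, 2005) from the average of the $Y_i^2$. For normal errors his mean squared error has leading term $4\sigma^2Q/n$. He proposed multivariate, unequally spaced and clustered designs as extensions. We ask which design is best, and how weak a signal it can measure.

The minimax theory of quadratic functionals (Bickel and Ritov, 1988; Donoho and Nussbaum, 1990) and of the error variance (Shen et al., 2020; Aronow and Lopatto, 2026; Dobriban et al., 2026) takes the sampling scheme as given. With evenly spread observations, a power below $n^{-4s/(4s+d)}$ cannot even be detected (Ingster, 1993). For estimating a Hölder function itself, sequential sampling does not improve the rate (Castro et al., 2005). For $Q$, we show that under the best design smoothness and dimension affect only a logarithmic factor, which we determine with its constant.

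The closest work concerns replication. Hammersley (1949) and Sun et al. (2011) optimized a common number of replicates for estimating a between-group variance. Spreading the budget over geometrically increasing numbers of replicates is Levin's strategy (see Goldreich, 2017). Grewal et al. (2026) use such a scheme to estimate the Euclidean norm of a vector of means, with a cost that is optimal up to logarithmic factors. Jamieson et al. (2016) and Lee and Valiant (2021) study sequential designs for finding or counting biased coins separated from the others by a gap, and Wang et al. (2022) treat means and quantiles in infinite-armed bandits. Adaptive replication for other targets appears in arXiv:2612.49212 and arXiv:2612.49824. To our knowledge, neither the exact logarithmic factors nor the constants were known for $Q$.

Section 2 sets up the problem and gives the stopping inequality. Section 3 states the minimax results, Section 4 evaluates them in examples, and Section 5 discusses their limits. All proofs are in the Appendix.

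## 2. The mean of the squared functions and the choice of the design

### 2.1. Functions, errors and designs

Let $\mathcal F_0$ be the measurable functions on $[0,1]^d$ with $|f|\le1$. For $s>0$ put $k=\lceil s\rceil-1$. Then $\mathcal F_s$ consists of the functions whose derivatives of orders $0,\dots,k$ are bounded by 1 and whose derivatives of order $k$ are $(s-k)$-Hölder with constant 1. Fix $K_0\ge3$, and let $\mathcal W$ be the error laws with mean zero, $\sigma^2\ge1/K_0$ and $EW^4\le K_0$.

We consider three increasing classes of designs with at most $n$ observations. Points may be repeated in all of them.

- A *fixed* design is deterministic.
- A *randomized* design is drawn in advance, independently of the errors.
- In a *sequential* design, $x_i$ may depend on earlier observations and on external randomness.

For each class define

$$R(n,\rho)=\inf_{\text{design},\,\hat Q}\ \sup\big\{\sigma^{-2}E(\hat Q-Q)^2:\ f\in\mathcal F_s,\ Q\le\rho,\ \text{error law in }\mathcal W\big\}.$$

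We denote the three risks by $R_{\rm fix}\ge R_{\rm ran}\ge R_{\rm seq}$.

### 2.2. The estimator at a replicated point

Let $Y_1,\dots,Y_t$ be replicates at a point where $f=\theta$. Averaging Park's lag-$k$ estimators over all lags, with his weights proportional to $t-k$, gives

$$U_t=\frac1t\sum_iY_i^2-\frac{\sum_{i<j}(Y_i-Y_j)^2}{t(t-1)}=\frac{(\sum_iY_i)^2-\sum_iY_i^2}{t(t-1)}.$$

Its first two moments are

$$EU_t=\theta^2,\qquad EU_t^2=\theta^4+\frac{4\theta^2\sigma^2}{t}+\frac{2\sigma^4}{t(t-1)}.\tag{2.1}$$

No single $t$ is adequate. If $f$ is the indicator of a set of small measure $\rho$, the average of $U_t$ over $n/t$ uniform points has variance at least of order $\sqrt\rho/n$ for every $t$.

Our sequential design is built from the following rule: *keep replicating at a point while $U_t$ is positive.* To describe its Brownian limit, let $B_t$ have unit variance and drift $y$ under $P_y$, with $B_0=0$. The rule becomes

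$$T_0=\inf\{t\ge1:|B_t|\le\sqrt t\}.$$

A good rule should leave a point without signal quickly, yet retain signals of all sizes. The next result gives the exact trade-off.

**Theorem 2.1** Let $c_*=\sqrt{\pi e/2}$. Every stopping time $T$ satisfies

$$\int_{\mathbb R}P_y(T=\infty)\,\frac{dy}{|y|^3}\le c_*\,E_0T,$$

and $c_*$ cannot be reduced.

Equality is approached by following $T_0$ up to a large time and then applying a simple confirmation test.

## 3. Asymptotic results

Fix $s\ge0$, $d\ge1$ and $K_0$. Let $\rho=\rho_n\in(0,1]$ and

$$\Lambda_n=\log\frac{n^{-2s/(2s+d)}}{\rho}.$$

Thus $\Lambda_n>0$ when the power is below the minimax rate for estimating $f$ in squared $L^2$ loss.

**Theorem 3.1**

1. Suppose that $\Lambda_n/\log\log n\to\infty$. Then
$$R_{\rm seq}(n,\rho)\sim\sqrt{\frac2{\pi e}}\;\frac{\rho\Lambda_n}{n}\quad\text{if } n\rho/\Lambda_n\to\infty,\tag{3.1}$$
$$R_{\rm ran}(n,\rho)\sim\frac{\rho\Lambda_n^2}{n}\quad\text{if } n\rho/\Lambda_n^2\to\infty.\tag{3.2}$$
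2. If $\Lambda_n/\log\log n\to-\infty$, then $R_{\rm seq}\sim R_{\rm ran}\sim4\rho/n$.
3. For some $c=c(s,d)>0$, we have $R_{\rm fix}(n,\rho)\ge c\min\{\rho^2,n^{-8s/(4s+d)}\}$.

All the lower bounds hold even when the errors are known to be $N(0,1)$.

Part 1 is the main result. Part 2 recovers the classical leading term, and part 3 is Ingster's argument applied to an arbitrary fixed design.

**Corollary 3.1** For every $s\ge0$ and $d\ge1$,

$$R_{\rm seq}=o(\rho^2)\iff\frac{n\rho}{\log n}\to\infty,\qquad R_{\rm ran}=o(\rho^2)\iff\frac{n\rho}{(\log n)^2}\to\infty.$$

A sequential design needs only a rough idea of the size of $Q$.

**Corollary 3.2** Fix $2s/(2s+d)<a_1<a_2<1$. There are a sequential design and an estimator such that, uniformly over $\mathcal W$ and over $f\in\mathcal F_s$ with $n^{-a_2}\le Q\le n^{-a_1}$,

$$E(\hat Q-Q)^2\le\Big(\sqrt{\tfrac2{\pi e}}+o(1)\Big)\frac{\sigma^2Q}{n}\log\frac{n^{-2s/(2s+d)}}{Q}.$$

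Formulas (3.1) and (3.2) also hold for the SNR under the loss $\sigma^2(\widehat{SNR}-SNR)^2$. The lower bounds are unchanged, since they use $\sigma=1$. For the upper bounds, divide $\hat Q$ by the sample variance of $\lceil n\sqrt\rho\rceil=o(n)$ replicates, truncated below at $1/K_0$. This introduces an error of mean square $O(\rho^{3/2}/n)$, which is negligible.

## 4. A numerical illustration

Table 4.1 evaluates Theorem 3.1 for $\rho=n^{-0.9}$. The entries are limits, not simulation results.

**Table 4.1** Limits of the normalized minimax risks

| $(s,d)$ | $n^{1.9}R_{\rm ran}/(\log n)^2$ | $n^{1.9}R_{\rm seq}/\log n$ |
|---|---|---|
| $(2,1)$ | 0.01 | 0.048 |
| $(2,4)$ | 0.16 | 0.194 |
| $(2,16)$ | 0.49 | 0.339 |
| $s=0$, any $d$ | 0.81 | 0.436 |

In every row $R_{\rm fix}$ has order $\rho^2=n^{-1.8}$, which is the order of the risk of $\hat Q=0$. The first row has the smoothness and dimension considered by Park.

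## 5. Discussion

Randomly placed clusters of many different sizes reduce the nonparametric cost of measuring a weak signal to a squared logarithm. Choosing the cluster sizes sequentially removes exactly one logarithm.

These are first-order results, and our designs are not tuned for small samples. The right side of (3.1) exceeds $4\rho/n$ only when $\Lambda_n$ is above about 8.3, so lower-order terms will matter in practice. We do not determine the constants when $|\Lambda_n|=O(\log\log n)$ or at the thresholds of Corollary 3.1. The constants for $s>0$ use knowledge of $s$, although the designs for $s=0$ remain valid without it. Designs with a bounded number of stages are left open.

## APPENDIX

Throughout, $\eta>0$ is small and fixed. Constants in $O(\eta)$ depend only on $K_0$, while $c$ and $C$ may also depend on $\eta,s,d$. Every estimator is finally projected on $[0,\rho]$, so an exceptional event contributes at most $\rho^2$ times its probability.

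### *The stopping inequality*

*A comparison function.* Let $v$ be even, zero on $[-1,1]$, and

$$v(x)=c_*(x-1)^2+\sqrt{\pi/2}\int_1^x(x-u)^2e^{u^2/2}\,du,\qquad x\ge1.$$

Then $v\ge0$ is $C^1$. For $x>1$ we have $v'''=\sqrt{2\pi}\,e^{x^2/2}$, and $v''(1+)=v'''(1+)=2c_*$. Hence $F=v''-xv'+2v$ satisfies $F''=0$, $F'(1+)=0$ and $F(1+)=2c_*$. It follows that $V(z,t)=t\,v(z/\sqrt t)$ satisfies

$$V_t+\tfrac12V_{zz}=c_*1\{|z|>\sqrt t\}\qquad(|z|\ne\sqrt t).$$

We compare $V$ with mixtures of likelihood ratios, as in Robbins and Siegmund (1970). For $K\ge1$ let $g_K(x)=\int_{|u|>K}|u|^{-3}e^{ux-u^2/2}du$, so that

$$t\,g_K(z/\sqrt t)=\int_{|y|>K/\sqrt t}|y|^{-3}e^{yz-y^2t/2}\,dy.\tag{A.1}$$

Both $v$ and $g_K$ are asymptotic to $\sqrt{2\pi}\,|x|^{-3}e^{x^2/2}$ as $|x|\to\infty$. Also $g_K\downarrow0$ locally uniformly as $K\to\infty$. Therefore

$$v\le(1+\eta)g_K+C_K,\qquad g_1\le(1+\eta)v+C,\qquad g_K\le(1+\eta)v+\eta\quad\text{for }K\ge K(\eta).\tag{A.2}$$

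On $[1,H]$, the process $V(B_t,t)$ is thus dominated by a constant plus a multiple of the martingale $\int_{|y|>H^{-1/2}}|y|^{-3}e^{yB_t-y^2t/2}dy$. Itô's formula and localization give, for bounded stopping times $T\ge1$,

$$E_0V(B_T,T)=E_0v(B_1)+c_*E_0\int_1^T1\{|B_t|>\sqrt t\}\,dt.\tag{A.3}$$

Taking $T=2$ shows that $E_0v(B_1)=c_*P_0(|B_1|>1)$. Consequently

$$E_0V(B_T,T)\le c_*E_0T.\tag{A.4}$$

This remains valid if the filtration is enlarged by variables independent of $B$.

*The square-root rule.* We need

$$c/t\le P_0(T_0>t)\le1/t,\qquad t\ge1.\tag{A.5}$$

Such estimates go back to Breiman (1967) and Uchiyama (1980), and the proof is short. The Ornstein–Uhlenbeck process $e^{-u/2}B_{e^u}$, killed on $[-1,1]$, has a semigroup $\mathcal P_u$ that is symmetric and positive semidefinite for the normal measure on $\{|x|>1\}$. Since $B_t^2-t$ is a martingale, $\phi(x)=x^2-1>0$ satisfies $\mathcal P_u\phi=e^{-u}\phi$. Schur's test gives $\|\mathcal P_u\|\le e^{-u}$. Hence $P_0(T_0>e^u)=\langle1,\mathcal P_u1\rangle$ lies between $e^{-u}\langle1,\phi\rangle^2/\langle\phi,\phi\rangle$ and $e^{-u}$.

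By (A.5), $e_H=E_0\min(T_0,H)\to\infty$. Since $V(B_{T_0},T_0)=0$, formulas (A.1)–(A.3) and (A.5) give

$$c_*(e_H-1)\le E_0[V(B_H,H);T_0>H]\le(1+\eta)\int_{|y|>K/\sqrt H}P_y(T_0>H)\frac{dy}{|y|^3}+C_K.$$

Fix $K$ with $K^2\ge\max(8/\eta,4K_0)$. For every large integer $H$, with $y_0=K/\sqrt H$, there is therefore a finite $y_1$ such that

$$\int_{y_0<|y|<y_1}P_y(T_0>H)\frac{dy}{|y|^3}\ge(1-2\eta)c_*e_H.\tag{A.6}$$

*Confirmation.* An $r$-confirmation at a point where $f=\theta$ takes fresh batches of sizes $r,2r,4r,\dots$. It fails at the first batch whose mean has absolute value at most $r^{-1/2}$. Chebyshev's inequality gives two facts.

- (C1) If $|\theta|\sqrt r\ge K\sigma$, the probability of ever failing is at most $\sum_{k\ge0}4\sigma^2/(2^kr\theta^2)\le\eta$.
- (C2) If $|\theta|\sqrt r\le1/2$, the first $k$ batches all pass with probability at most $\prod_{i=0}^{k-1}(4\sigma^22^{-i})\le C_04^{-k}$. The expected length is then at most $2C_0r$. Here $C_0$ depends only on $K_0$.

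*Proof of Theorem 2.1.* We may assume $T\ge1$: replace $T$ by $\max(T,t_0)$, rescale, and let $t_0\downarrow0$. Apply (A.4) to $\min(T,H)$ and use the last inequality of (A.2). This gives

$$\int_{|y|>K(\eta)/\sqrt H}P_y(T>H)\frac{dy}{|y|^3}\le\{(1+\eta)c_*+\eta\}E_0T.$$

Let $H\to\infty$ and then $\eta\to0$. For sharpness, stop at $T_0$ if $T_0\le H$, and otherwise when a subsequent $H$-confirmation fails. Then $E_0T\le e_H+2C_0$, while the integral is at least $(1-3\eta)c_*e_H$. $\square$

### *Upper bounds for bounded functions*

**Proposition A.1** Let $0<M\le1$ and $\Lambda=\log(M^2/\rho)$. For each $\eta>0$ there is $C_\eta$ such that, when $\Lambda\ge C_\eta$, the following bounds hold uniformly over $\mathcal W$ and over measurable $f$ with $|f|\le M$ and $Q\le\rho$.

(a) If $n\rho\ge C_\eta\Lambda$, a sequential design achieves $E(\hat Q-Q)^2\le(\sigma^2Q/c_*+\eta\rho)\Lambda/n$.

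(b) If $n\rho\ge C_\eta\Lambda^2$, a randomized design achieves $E(\hat Q-Q)^2\le(\sigma^2Q+\eta\rho)\Lambda^2/n$.

It suffices to obtain $O(\eta)\rho$ in place of $\eta\rho$. In the proofs, $\theta=f(X)$ with $X$ uniform, and $o(1)$ refers to $\Lambda\to\infty$.

*Proof of (a). Step 1: a test at one scale.* Fix $H$ satisfying (A.6) and $e_H\ge8C_0/\eta$. For an integer $2\le h\le1/\rho$, the $h$-test replicates at one point and fails at the first $t\in[h,Hh]$ with $U_t\le0$. If there is no such $t$, it runs an $Hh$-confirmation, restricted to batches of size at most $H/\rho$. It succeeds if all these batches pass. Its length is at most $3H/\rho$.

Suppose that $h\to\infty$ and $\theta\sqrt h/\sigma\to y$, with arbitrary error laws in $\mathcal W$. By the functional central limit theorem,

$$\Big(\frac{\sum_{i\le ht}Y_i}{\sigma\sqrt h},\ \frac{\sum_{i\le ht}Y_i^2}{\sigma^2h}\Big)_{t\le H}$$

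converges in law to $(B_t,t)_{t\le H}$ under $P_y$. Almost surely $|B_1|\ne1$, $T_0\ne H$, and $B$ crosses the boundary immediately after reaching it. Hence the probability of reaching the confirmation tends to $P_y(T_0>H)$. Likewise, the expected length before the confirmation, divided by $h$, tends to $E_y\min(T_0,H)$. Both limits are positive and continuous in $y$.

Together with (A.5), (C1) and (C2), this provides $h_0$ and $y_*>0$ such that, for $h_0\le h\le1/\rho$ and every law in $\mathcal W$:

- If $y=\theta\sqrt h/\sigma$ satisfies $y_0\le|y|\le y_1$, the success probability is at least $(1-2\eta)P_y(T_0>H)$.
- If $\theta^2h\le y_*^2$, the expected length is at most $(1+\eta)he_H$, and the success probability is at most $C_0(\rho h)^2$. We take $y_*^2\le1/(4H)$.

*Step 2: mixing the scales.* Put $h_1=\lceil h_0/M^2\rceil$, and let $C_1$ be large. A *trial* at a point chooses one of the following actions, with probability proportional to its weight.

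- The $h$-test, with weight $h^{-2}$, for each integer $h\in[h_1,1/\rho]$.
- The confirmation part of the $h_1$-test alone, with weight $C_1M^2$.
- Immediate success, with weight $C_1\rho$.

Let $w$ be the total weight. Write $\alpha(\theta)/w$ for the success probability of a trial and $\beta(\theta)/w$ for its expected length. We claim that for $|\theta|\le M$,

$$(1-O(\eta))\frac{c_*e_H}{\sigma^2}\max(\theta^2,\rho)\le\alpha(\theta)\le C(\theta^2+\rho),\tag{A.7}$$

$$\beta(\theta)\le(1+\eta)e_H\Lambda+C(1+\theta^2/\rho).\tag{A.8}$$

If $\theta^2\le\max(1,y_1^2\sigma^2)\rho$, the third action gives the lower bound in (A.7). If $\theta^2h_1\ge y_0^2\sigma^2$, the second action gives it, by (C1). In the remaining case, every $h$ with $y_0\le|\theta|\sqrt h/\sigma\le y_1$ lies in $[h_1,1/\rho]$. For large $h_0$ we may replace the sum over these $h$ by an integral, losing a factor $1-\eta$. The substitution $h=\sigma^2y^2/\theta^2$ gives $h^{-2}dh=2\theta^2\sigma^{-2}y^{-3}dy$, so (A.6) applies.

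For the upper bounds, the actions of the first two kinds with $\theta^2h>y_*^2$ have total weight at most $C\theta^2$, and each has length at most $C/\rho$. For the others use Step 1, (C2), $\sum_hh^{-1}\le\Lambda+1$ and $\sum_hh^{-2}(\rho h)^2\le\rho$. This proves the claim.

*Step 3: an unbiased estimator.* Let $t=\lceil1/\rho\rceil$. A *screen* takes $t$ fresh replicates and passes if their squared mean exceeds $\rho\sqrt\Lambda$. Its passing probability $\gamma(\theta)$ satisfies

$$E\gamma(\theta)\le C\Lambda^{-1/2},\qquad\theta^4\{1-\gamma(\theta)\}\le C\theta^2\rho\sqrt\Lambda,\tag{A.9}$$

by the inequalities of Markov and Chebyshev. We estimate $E\theta^2\gamma(\theta)$ and $E\theta^2\{1-\gamma(\theta)\}$ separately.

For the second quantity, draw $\lfloor\eta n/(2t)\rfloor$ uniform points. At each point run a screen, compute a fresh $U_t$, and record $U_t1\{\text{the screen fails}\}$. The average is unbiased. By (2.1) and (A.9), its variance is at most $C\rho\sqrt\Lambda/n$.

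For the first quantity we use independent *rounds*. A round draws a uniform point and runs a trial there. If the trial succeeds, it runs a screen. If the screen passes, it computes a fresh $U_t$, and then repeats trials at the same point until $J=\lceil1/\eta\rceil$ further successes occur. If this takes $N$ trials, its output is $Z=U_tN/J$. In all other cases $Z=0$.

The last step is inverse binomial sampling (Haldane, 1945). Given $\theta$, the ratio $N/J$ has mean $w/\alpha(\theta)$ and second moment at most $(1+\eta)\{w/\alpha(\theta)\}^2$. Thus $EZ=E\theta^2\gamma(\theta)$ exactly, although $\alpha$ and $\gamma$ are unknown. By (2.1), (A.7) and (A.9),

$$EZ^2\le(1+\eta)\,w\,E\frac{\gamma(\theta)\{\theta^4+C\rho(\theta^2+\rho)\}}{\alpha(\theta)}\le(1+O(\eta))\frac{w\sigma^2}{c_*e_H}\{Q+o(\rho)\}.\tag{A.10}$$

*Step 4: the number of observations.* Let $S$ be the length of a round. By (A.8) and (A.9), $E\gamma(\theta)\beta(\theta)\le C\sqrt\Lambda$. Wald's identity then gives

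$$w\,ES\le E\beta(\theta)+2t\,E\alpha(\theta)+J\,E\gamma(\theta)\beta(\theta)\le(1+2\eta)e_H\Lambda.$$

Given $\theta$, the number of observations spent on trials up to one success has mean $\mu=\beta(\theta)/\alpha(\theta)\le C\Lambda/\rho$. Its second moment is at most $(3H/\rho)\mu+2\mu^2$. To see this, expand the square, and note that the length remaining after any trial has conditional mean at most $\mu$. The part of a round before inverse sampling has length at most $C/\rho$. Therefore

$$w\,ES^2\le C\Lambda/\rho+C(\Lambda/\rho)E\gamma(\theta)\beta(\theta)\le C\Lambda^{3/2}/\rho.$$

Average $Z$ over $\lfloor(1-2\eta)nw/\{(1+2\eta)e_H\Lambda\}\rfloor$ rounds. This number is large, since $w\ge\rho$. If the rounds require more than $(1-\eta)n$ observations, stop and report zero. By Chebyshev's inequality this has probability at most $C\sqrt\Lambda/(n\rho)$, so it contributes $o(\rho\Lambda/n)$. Now (A.10) proves (a). $\square$

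*Proof of (b). The design.* Let $t_0=\lceil C_2\Lambda/M^2\rceil$ with $C_2$ large. Put $t_k=\lceil(1+\eta)^kt_0\rceil$ for $k\le k^*$, where $k^*$ is the last index with $t_k\le1/\rho$. Define

$$L_k=\log\frac1{\rho t_k}+\sqrt\Lambda,\qquad A=\frac{2(1-5\eta)n}{\Lambda^2},$$

$$N_0=\lceil K_0AM^2\rceil,\qquad N_k=\lceil AL_k/t_k\rceil\quad(k\ge1).$$

The $N_k$ are nonincreasing. Draw $N_0$ uniform points. If $k$ is the largest index with $i\le N_k$, give point $i$ a testing sample of $t_k$ replicates and a measuring sample of $\lceil\eta t_k\rceil$ replicates. The total number of observations is at most

$$(1+2\eta)\Big\{CA\Lambda+\frac C\rho+A\int_{t_0}^{1/\rho}\Big(\log\frac1{\rho t}+\sqrt\Lambda\Big)\frac{dt}t\Big\}\le(1+3\eta)\frac{A\Lambda^2}2\le(1-\eta)n.$$

Use the remaining observations as replicates at one point. Their sample variance satisfies $|\hat\sigma^2-\sigma^2|\le\eta$ except with probability $C/n$. We condition on such a value of $\hat\sigma^2$.

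*The tests.* Put

$$\tau_k^2=\frac{(2\hat\sigma^2+4\eta)L_k}{(1-2\eta)^2t_k}=(2+O(\eta))\frac{\sigma^2L_k}{t_k}.$$

For large $\Lambda$, we have $1+\eta/2\le\tau_{k-1}^2/\tau_k^2\le1+2\eta$. Test $k$ clips the first $t_k$ testing observations at $\pm\eta/\tau_k$, and fires if their mean exceeds $\tau_k$ in absolute value. Clipping at a level tied to the error probability follows the idea of Catoni (2012).

Clipping does not increase the variance. It changes the mean by at most $EY^4(\tau_k/\eta)^3$, which is at most $\eta\tau_k$ when $C_2$ is large. Bernstein's inequality gives

$$P(\text{test }k\text{ fires}\mid\theta)\le2e^{-L_k}\qquad\text{if }|\theta|\le\eta\tau_k,\tag{A.11}$$

$$P(\text{test }k\text{ does not fire}\mid\theta)\le2e^{-c\sqrt\Lambda\,|\theta|/\tau_k}\qquad\text{if }|\theta|\ge(1+3\eta)\tau_k.\tag{A.12}$$

*The estimator.* Let $\kappa_i$ be the first $k<k^*$ at which the test fires for point $i$, with $\kappa_i=k^*$ if there is none. The event $\{\kappa_i=k\}$ is observed whenever $i\le N_k$. Let $U_{ik}$ be the statistic $U_{\lceil\eta t_k\rceil}$ from the measuring sample, and put

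$$\hat Q=\sum_{k=0}^{k^*}\frac1{N_k}\sum_{i\le N_k}1\{\kappa_i=k\}U_{ik}.$$

This is unbiased, and each point contributes at most one nonzero term. By (2.1),

$$\operatorname{Var}\hat Q\le(1+\eta)E\frac{\theta^4}{N_\kappa}+C\,E\frac1{t_\kappa^2N_\kappa}.\tag{A.13}$$

If $k=0$ or $|\theta|<(1+3\eta)\tau_{k-1}$, then $\theta^2/N_k\le(2+O(\eta))\sigma^2/A$. For the other $k$, apply (A.12) to test $k-1$ and use $\theta^2/N_k\le C(\theta/\tau_{k-1})^2/A$. Since the $\tau_k$ decrease geometrically, these $k$ contribute $o(1/A)$ to $E(\theta^2/N_\kappa\mid\theta)$. The first term of (A.13) is therefore at most $(2+O(\eta))\sigma^2Q/A$.

The second term is at most $(C/A)E(\tau_\kappa^2/L_\kappa^2)$. In this expectation:

- The case $\kappa=k^*$ contributes at most $C\rho/\sqrt\Lambda$.
- The case $|\theta|>\eta\tau_\kappa$ contributes at most $CQ/\Lambda$.
- By (A.11), the rest contributes at most $C\sum_ke^{-L_k}/t_k\le C\Lambda\rho e^{-\sqrt\Lambda}$.

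So the second term is $o(\rho/A)$, which proves (b). $\square$

### *Upper bounds in Theorem 3.1*

For $s=0$, use Proposition A.1 with $M=1$. Part 2 cannot occur in this case.

For $s>0$, divide $[0,1]^d$ into $m^d$ equal cubes, where $m=\lceil n^{1/(2s+d)}\rceil$. Place a tensor grid of $\lceil s\rceil^d$ nodes in each cube, and share $\lfloor n/\log n\rfloor$ observations equally among the nodes. Estimate $f$ at each node by the median of $\lceil C\log n\rceil$ group means, and interpolate by a polynomial on each cube. The result satisfies

$$\|\hat f-f\|_\infty\le\delta:=Cn^{-s/(2s+d)}\log n$$

except with probability $O(n^{-3})$. We condition on such an $\hat f$.

For any known $g$,

$$Q=\int g^2+2\int g(f-g)+\int(f-g)^2.\tag{A.14}$$

The average of $2g(X)\{Y-g(X)\}$ over $n'$ uniform points estimates the middle term without bias. Its variance is at most $4(\sigma^2+\|f-g\|_\infty^2)\int g^2/n'$.

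For part 1 take $g=\hat f\,1\{|\hat f|>2\delta\}$. Then $|g|\le2|f|$ and $|f-g|\le\min(|f|,3\delta)$. With $n'=\lfloor\eta n\rfloor$, the middle term has variance at most $C\rho/n$. Apply Proposition A.1 to $f-g$, with $M=3\delta$ and the remaining observations. Here $\Lambda=\Lambda_n+O(\log\log n)\sim\Lambda_n$. In case (b) the subtraction of $g$ occurs after sampling, so the whole design is still drawn in advance. Letting $\eta\to0$ slowly proves both upper bounds. In the sequential case it gives, more precisely,

$$E(\hat Q-Q)^2\le\{\sigma^2Q/c_*+o(\rho)\}\Lambda_n/n.\tag{A.15}$$

For part 2 take $g=\hat f$ and $n'=\lfloor n-2n/\log n\rfloor$. The middle term has variance at most $(4+o(1))\sigma^2\rho/n$. Estimate the last term from the remaining observations, by averaging $U_t$ for the responses $Y-g(X)$ over uniform points, with $t=\lceil\delta^{-2}\rceil$. By (2.1) the variance is $O(\delta^2\log n/n)=o(\rho/n)$. $\square$

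### *Lower bounds in Theorem 3.1*

From now on the errors are $N(0,1)$. We use the van Trees inequality (Gill and Levit, 1995). Suppose that $\lambda$ has a smooth prior density $q$ vanishing at the ends of an interval, and that the model is regular with Fisher information $I(\lambda)$. Then the Bayes mean squared error for a smooth function $\varphi(\lambda)$ is at least

$$\frac{\{E\varphi'(\lambda)\}^2}{EI(\lambda)+\int q'^2/q}.$$

Let $\Lambda=\log(M^2/\rho)$ be large, and put $L(\theta)=\log(\theta^2/\rho)$. On the set $\{\sqrt\Lambda\le L(\theta)\le\Lambda\}$ define a symmetric measure $G$, together with a number $\iota$, as follows:

$$\text{sequential case:}\quad G(d\theta)=\varepsilon|\theta|^{-3}d\theta,\quad\varepsilon=\frac\rho{\Lambda-\sqrt\Lambda},\quad\iota=\frac{c_*\rho}\Lambda;$$

$$\text{randomized case:}\quad G(d\theta)=\varepsilon L(\theta)|\theta|^{-3}d\theta,\quad\varepsilon=\frac{2\rho}{\Lambda^2-\Lambda},\quad\iota=\frac\rho{\Lambda^2}.$$

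In both cases $\int\theta^2dG=\rho$, so the total mass $p$ of $G$ is at most $e^{-\sqrt\Lambda}$. Put

$$\ell_\theta(z,t)=\cosh(\theta z)e^{-\theta^2t/2},\qquad D(z,t)=\int(\ell_\theta-1)\,dG,\qquad\psi(u)=\frac{u^2}{1+u}.$$

Note that $D\ge-p$, $D(0,0)=0$ and $\psi'\le1$.

**Lemma A.1** Let $T$ be a bounded integer-valued stopping time, possibly using randomness independent of $B$. In the randomized case, assume also that $T$ is independent of $B$. For large $\Lambda$,

$$E_0\psi(D(B_T,T))\le(1+O(\eta))\,\iota\,E_0T.$$

*Proof in the sequential case.* Apply (A.4) conditionally on $T\ge1$. It then suffices to show, for all $z$ and $t>0$, that

$$\psi(D)\le(1+2\eta)\varepsilon V+\eta\varepsilon t.\tag{A.16}$$

Write $x=z/\sqrt t$, and let $K=K(\eta)$ be as in (A.2). There are three cases.

If $D<0$, then $\ell_\theta\ge1-\theta^2t/2$ gives $|D|\le\min(p,\rho t/2)$. Hence $\psi(D)\le p\rho t=o(\varepsilon t)$.

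If $D\ge0$ and $\rho t\ge K^2e^{-\sqrt\Lambda}$, then $|\theta|\sqrt t\ge K$ on the support of $G$. Thus $\psi(D)\le D\le\varepsilon t\,g_K(x)$, and (A.2) applies.

Finally, let $D\ge0$ and $\rho t<K^2e^{-\sqrt\Lambda}$. For $\theta^2t\le1$ we have $\ell_\theta-1\le\theta^2t\cosh x$. Therefore

$$D\le\rho t\cosh x+\varepsilon t\,g_1(x)\le C\rho t\cosh x+(1+\eta)\varepsilon V.$$

On $[0,\infty)$ the function $\psi$ is increasing, with $\psi'\le1$ and $\psi(u)\le u^2$. It follows that

$$\psi(D)\le C(\rho t)^2\cosh^2x+(1+\eta)\varepsilon V.$$

Now $(\rho t)^2=o(\varepsilon t)$ and $\cosh^2x\le C\{1+v(x)\}$, which proves (A.16).

*Proof in the randomized case.* It suffices to treat a constant $T=t$. Let $G_1$ be the restriction of $G$ to $\{\theta^2t\ge2(1-\eta)L(\theta)\}$, with mass $p_1$, and let $G_2=G-G_1$. If $p_1>0$ and $\theta_*$ is the smallest $|\theta|$ in the support of $G_1$, then

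$$p_1\le\varepsilon\int_{\theta_*^2}^\infty\frac{\log(u/\rho)}{u^2}du=\varepsilon\frac{L(\theta_*)+1}{\theta_*^2}\le(1+O(\eta))\,\iota t.$$

Under $P_0$, we have $\|\ell_\theta\|_{1+\eta}\le e^{\eta\theta^2t/2}$ and $\|\ell_\theta-1\|_2^2=\cosh(\theta^2t)-1$. On the support of $G_2$, writing $L=L(\theta)$, these give

$$\|\ell_\theta-1\|_{1+\eta}\le2\frac{\theta^2}\rho\min(e^{-L},\rho t)\,e^{\eta(1-\eta)L}\le2\frac{\theta^2}\rho\big(\rho t\,e^{-\eta^3L}\big)^{1/(1+\eta)}.$$

Let $D_2=\int(\ell_\theta-1)dG_2$. Minkowski's inequality yields

$$E_0|D_2|^{1+\eta}\le4\rho t\,e^{-\eta^3\sqrt\Lambda}=o(\iota t).$$

Since $\psi'\le1$ and $\psi(u)\le2|u|^{1+\eta}$ for $u\ge-1/2$,

$$E_0\psi(D)\le E_0\int\ell_\theta\,dG_1+2E_0|D_2-p_1|^{1+\eta}\le p_1+4p^\eta p_1+o(\iota t).\qquad\square$$

*Part 1: the prior.* Choose a smooth $\chi$ supported in $(0,1)^d$, with $0\le\chi\le1$ and $\chi_2=\int\chi^2\ge1-\eta$. Let $m=\lceil n^{1/(2s+d)}\rceil$, and let $\chi^{(j)}$ be the rescaled copy of $\chi$ on the $j$th of $m^d$ equal cubes. For a small $c\le1$ and $M=cm^{-s}$, every $f=\sum_j\theta_j\chi^{(j)}$ with $|\theta_j|\le M$ belongs to $\mathcal F_s$. Also $\Lambda=\Lambda_n+O(1)$ and $nM^2\le m^d$.

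Give $\lambda$ a smooth prior on $[1-2\eta,1-\eta]$ with finite Fisher information. Given $\lambda$, let the $\theta_j$ be i.i.d. with law $\lambda G+(1-\lambda p)\delta_0$.

We may assume that an observation in cube $j$ is $Y^*=\theta_j+W$. Indeed, the actual observation at $x$ can be simulated as $\chi^{(j)}(x)Y^*+\{1-\chi^{(j)}(x)^2\}^{1/2}W'$, with a fresh standard normal $W'$.

*Part 1: the information.* Let $T_j$ and $S_j$ be the number and the sum of the observations in cube $j$, and put $D_j=D(S_j,T_j)$. For any sequential design, the likelihood ratio against $f=0$ is $\prod_j(1+\lambda D_j)$. The score for $\lambda$ is therefore

$$\sum_j\frac{D_j}{1+\lambda D_j}.$$

As observations accumulate, each summand is a bounded martingale under $P_\lambda$, because $D_j$ is a martingale under $f=0$. Only one summand changes at each step, so the summands are orthogonal.

Let $E^{(j)}$ denote expectation under $P_\lambda$ given $\theta_j=0$. The density of the data under $P_\lambda$ with respect to this conditional law is $1+\lambda D_j$. Hence

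$$I(\lambda)=\sum_jE^{(j)}\frac{D_j^2}{1+\lambda D_j}\le\frac1\lambda\sum_jE^{(j)}\psi(D_j).$$

Given $\theta_j=0$, realize the observations in cube $j$ as increments of a Brownian motion independent of all other cubes and of the external randomness. Then $T_j$ is a stopping time as in Lemma A.1. For a randomized design it is independent of that Brownian motion. Since $(1-p)\sum_jE^{(j)}T_j\le E_\lambda\sum_jT_j\le n$, we obtain

$$I(\lambda)\le(1+O(\eta))\,n\iota.$$

*Part 1: conclusion.* Given $\lambda$, the variable $Q=\chi_2m^{-d}\sum_j\theta_j^2$ has mean $\chi_2\lambda\rho$ and variance at most $M^2\rho/m^d\le\rho/n$. In particular, $P(Q>\rho)\le1/(\eta^2n\rho)$. If $\hat Q\in[0,\rho]$ has maximal risk $R$, it follows that

$$E(\hat Q-\chi_2\lambda\rho)^2\le(1+\eta)R+C\rho/n.$$

The van Trees inequality now gives

$$(1+\eta)R+\frac{C\rho}n\ge\frac{(1-\eta)^2\rho^2}{(1+O(\eta))\,n\iota+C}.\tag{A.17}$$

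Under the hypotheses of (3.1) or (3.2), we have $n\iota\to\infty$ and $\rho/\iota\to\infty$. Letting $\eta\to0$ proves both lower bounds.

*Part 2.* For constant $f=\theta$, the observations are i.i.d. $N(\theta,1)$ whatever the design. Apply the van Trees inequality to $\theta^2$ on $[(1-\eta)\sqrt\rho,\sqrt\rho]$. It gives $R_{\rm seq}\ge4(1-\eta)^2\rho/(n+C/\rho)$, and here $n\rho\to\infty$.

*Part 3.* Take $m=\lceil n^{2/(4s+d)}\rceil$. For a fixed design, at least half of the $m^d$ cubes contain at most $2n/m^d$ observations. On these cubes let $f=\sum_j\pm\theta\chi^{(j)}$, with independent fair signs and $\theta^2=c\min(\rho,m^{-2s})$. Then $f\in\mathcal F_s$ and $\chi_2\theta^2/2\le Q\le\rho$. The likelihood ratio of this mixture against $f=0$ has second moment at most

$$\cosh(2n\theta^2/m^d)^{m^d}\le\exp(2n^2\theta^4/m^d)\le e^{2c^2}.$$

For small $c$ the total variation distance is below $1/2$. The risk is therefore at least a constant times $\theta^4$. $\square$

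### *The corollaries*

*Proof of Corollary 3.1.* Sufficiency follows from Proposition A.1 with $M=1$ when $\rho$ is below a small constant. For larger $\rho$, average $U_2$ over uniform points.

For necessity, pass to a subsequence on which $n\rho/\log n$, or respectively $n\rho/(\log n)^2$, is bounded. If $n\rho$ is bounded along a further subsequence, then $f=0$ and $f=\sqrt\rho$ have bounded Kullback–Leibler divergence, and $R\ge c\rho^2$. Otherwise $n\rho\to\infty$, $\Lambda$ has order $\log n$, and $n\iota$ is bounded. Then (A.17) gives $R\ge c\rho^2$. $\square$

*Proof of Corollary 3.2.* Start with $\rho=n^{-a_1}$. If $Q\le\rho$, Proposition A.1(a) with $M=1$ estimates $Q$ within $\rho/8$, with probability at least $3/4$, from $O(\rho^{-1}\log n)$ observations. The median of $O(\log n)$ repetitions has this accuracy except with probability $n^{-4}$.

If the median is at most $3\rho/8$ and $\rho\ge2n^{-a_2}$, halve $\rho$ and repeat. Otherwise stop. This uses $O(n^{a_2}\log^2n)=o(n)$ observations, and ends with $Q\le\rho\le4Q$ except with probability $O(n^{-3})$. Apply (A.15) with this $\rho$ to the remaining observations. $\square$
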